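# How Much Can Heavy-Tailed Predictors Speed Up a Global Test for Functional Regression?

Claude

*Autonomous unpublished manuscript*

*Abstract:* We consider testing for a zero slope in the functional linear model, with normal errors and a slope in a Sobolev ball of order $m$. Suppose that the operator formed from the spline kernel and the covariance kernel has eigenvalues of order $k^{-2r}$. For a Gaussian predictor, the minimax squared separation in the prediction norm is $n^{-4r/(4r+1)}$, and Qu and Wang (2017) state this rate as a lower bound for every predictor. We show that heavy tails can beat it, and we find the exact limit of the improvement. Among predictor laws with $q>2$ moments, the supremum of the minimax exponents is
$$\max\Big\{\frac{4r}{4r+1},\ 1-\frac{q-2}{4(r-m)q-\min(q,4)}\Big\}.$$
Every exponent strictly between the Gaussian one and this supremum occurs, with one fixed covariance and with bounded standardized $q$th moments of the principal component scores. In general, the gain requires knowledge of the predictor law. Whenever a gain is possible, there is a class of such faster laws, sharing one covariance, over which no single test improves on the Gaussian rate. We also derive exact rates for Gaussian processes with a heavy-tailed amplitude and for independent, identically distributed symmetric scores with polynomial tails.

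## 1. Introduction

The functional linear model relates a scalar response to a random curve through
$$Y_i=\int_0^1\beta(t)X_i(t)\,dt+\epsilon_i,\qquad i=1,\dots,n.\tag{1}$$
The $X_i$ are independent copies of a centered process $X$ with law $P$, covariance $\Gamma$, and $E\|X\|^2<\infty$. The errors are independent $N(0,\sigma^2)$ variables, independent of the curves. A global test decides between $\beta=0$ and a smooth slope for which $\|\beta\|_\Gamma^2=E\langle X,\beta\rangle^2$ is at least $\rho_n^2$. Existing theory describes the smallest detectable $\rho_n$ through the eigenvalues $s_k$ of $K^{1/2}\Gamma K^{1/2}$, where $K$ is the reproducing kernel of the smoothness class. When $s_k\asymp k^{-2r}$, it gives
$$\rho_n^2=n^{-\gamma_0},\qquad \gamma_0=\frac{4r}{4r+1}.$$

A simple example shows that second moments cannot be the whole story. Let $X=RG$, where $G$ is a Gaussian process and $R$ is an independent amplitude with tail index $a>2$. The largest amplitude in the sample is of order $n^{1/a}$. The corresponding response carries a signal of order $n^{1/a}\|\beta\|_\Gamma$, whatever the direction of $\beta$. When $a$ is close to two, this one response detects the slope at nearly the parametric rate. Such a predictor has no fourth moment, so one might expect the usual fourth moment assumption to remove the effect. We show that it need not.

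Tests based on principal components were developed by Cardot et al. (2003), Hilgert, Mas and Verzelen (2013), and Lei (2014). Shang and Cheng (2015) studied a penalized likelihood ratio test. The lower bound of Hilgert, Mas and Verzelen (2013, Proposition 4.4) assumes a Gaussian predictor and an ellipsoid aligned with $\Gamma$. For vector predictors, Ingster, Tsybakov and Verzelen (2010) extend the Gaussian lower bound to other designs under moment conditions on the coordinates.

The closest work is Qu and Wang (2017), which allows $K$ and $\Gamma$ to be misaligned. Their Theorem 3(a) asserts the lower bound $n^{-\gamma_0}$ without restricting the law of $X$. Its proof builds the prior on $\beta$ from the eigenfunctions of the sample covariance. In model (1), however, the slope is fixed before the curves are drawn. The examples below show that the assertion is false in general, even under the fourth moment condition (A1) of that paper.

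The idea that a few strong random measurements detect a vector better than many weak ones is due to Arias-Castro (2012), in a setting where the experimenter chooses the measurements. Here one law must supply them at every sample size, subject to a covariance and to moment constraints. Heavier covariate tails also help estimation when responses are contaminated (Diakonikolas et al., 2026), an effect that disappears without contamination.

In this paper we determine how far the exponent $\gamma_0$ can be improved. We prove a lower bound that holds for every law with $q>2$ moments, and we construct laws showing that its exponent is sharp. We then show that no test can obtain any of the improvement simultaneously at all the laws that permit it, even if $\Gamma$ is known.

Section 2 introduces the tests. Section 3 contains the lower bound, its sharpness, and the result on adaptation. Section 4 gives exact rates in two standard heavy-tailed models, and Section 5 discusses what remains open. The proofs are in Sections 6 and 7.

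## 2. Quadratic Tests

### 2.1 Notation and definitions

The law $P$ and the variance $\sigma^2>0$ do not change with $n$. We write $\|\cdot\|$ for the norm of $L_2[0,1]$, $|\cdot|$ for the Euclidean or $\ell_2$ norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\xi\|_q=(E|\xi|^q)^{1/q}$. Constants $c,C>0$ do not depend on $n$ or $\beta$. The notation $\xi_n\gtrsim_p b_n$ means that $\lim_{c\downarrow0}\limsup_n\mathbb P(\xi_n<cb_n)=0$.

Fix an integer $m\ge1$. Let $\mathcal H(K)$ be the Sobolev space $W_2^m[0,1]$ with
$$\|\beta\|_K^2=\sum_{l=0}^{m-1}\beta^{(l)}(0)^2+\|\beta^{(m)}\|^2,$$
so that $K$ is the smoothing spline kernel. Let $s_1\ge s_2\ge\cdots$ be the positive eigenvalues of $K^{1/2}\Gamma K^{1/2}$, with orthonormal eigenfunctions $\varphi_k$, and put $f_k=K^{1/2}\varphi_k$. The $f_k$ are orthonormal in $\mathcal H(K)$ and satisfy $\langle\Gamma f_k,f_l\rangle=s_k\delta_{kl}$. The seminorm $\|\cdot\|_\Gamma$ vanishes on their orthogonal complement. We use two conditions.

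**(S)** $s_k\asymp k^{-2r}$, where $\nu:=r-m>1/2$.

**(A$_q$)** $\int_0^1E|X(t)|^q\,dt<\infty$, and $\|\langle X,\psi_k\rangle\|_q\le C\|\langle X,\psi_k\rangle\|_2$ for all $k$, where the $\psi_k$ are the eigenfunctions of $\Gamma$.

The inequality $\nu>1/2$ is automatic, as we note in Section 6.1. Condition (A$_4$) is condition (A1) of Qu and Wang (2017). For $q\geq 2$, condition (A$_q$) implies $E\|X\|^q<\infty$.

Define the alternative and the total error of a test $\phi$ by
$$\mathcal F(\rho)=\{\beta:\|\beta\|_K\le1,\ \|\beta\|_\Gamma\ge\rho\},\qquad
\mathcal E_n(\phi,\rho;P)=\mathbb P_0(\phi=1)+\sup_{\beta\in\mathcal F(\rho)}\mathbb P_\beta(\phi=0).$$

- The sequence $\rho_n$ is a *lower bound* at $P$ if $\inf_\phi\mathcal E_n(\phi,\rho_n';P)\to1$ whenever $\rho_n'=o(\rho_n)$.
- It is *attained* at $P$ if, for each $\alpha\in(0,1)$, there are tests of level $\alpha$ whose power tends to one uniformly on $\mathcal F(c_n\rho_n)$ whenever $c_n\to\infty$.
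- The law $P$ has *exponent* $\gamma$ if $n^{-\gamma/2}$ is a lower bound and is attained.

Tests may depend on $P$ unless we say otherwise. Our lower bounds allow $\sigma$ to be known, and none of our tests uses it.

### 2.2 A family of tests

Write $\mathbf Y=(Y_1,\dots,Y_n)^T$, $\hat\sigma^2=|\mathbf Y|^2/n$, and $\mu_\beta=(\langle X_i,\beta\rangle)_{i\le n}$. Let $B$ be a symmetric matrix that depends only on the curves and satisfies $0\preceq B\preceq I_n$. The test $\phi(B)$ rejects when
$$\mathbf Y^TB\mathbf Y>\hat\sigma^2\big\{\operatorname{tr}B+(2\operatorname{tr}B/\alpha)^{1/2}\big\}.$$

**Proposition 1.** *(a) The test $\phi(B)$ has level $\alpha$ for every $n$, $P$ and $\sigma$.*

*(b) Let $\beta_n\in L_2$ and $\varrho_n=\|\beta_n\|_\Gamma$. Suppose that*
$$\operatorname{tr}B=O_p(d_n),\qquad \mu_{\beta_n}^TB\mu_{\beta_n}\gtrsim_p g_n\varrho_n^2,$$
*where $1\le d_n\le n$, $d_n=o(g_n)$, and $\sqrt{d_n}/g_n=o(\varrho_n^2)$. Then the power at $\beta_n$ tends to one.*

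### 2.3 The generalized likelihood ratio test

Let $H$ be the hat matrix of the smoothing spline that minimizes $|\mathbf Y-\mu_\beta|^2+n\lambda\|\beta^{(m)}\|^2$. The statistic of Qu and Wang (2017) equals
$$-\frac n2\log\Big\{1-\frac{\mathbf Y^T(2H-H^2)\mathbf Y}{|\mathbf Y|^2}\Big\}.$$
Thus $\phi(2H-H^2)$ is their test with a conservative critical value. With $\lambda=n^{-\gamma_0}$, we call it the *spline test*. The following is a version of their upper bound.

**Proposition 2.** *Assume (S), and suppose that*
$$|\mu_{\beta_n}|^2\gtrsim_p n\|\beta_n\|_\Gamma^2\quad\text{for every sequence }\beta_n\in\mathcal H(K).\tag{2}$$
*Then the spline test attains $n^{-\gamma_0/2}$.*

## 3. Optimal Rates

### 3.1 Minimax lower bound

We use the second moment method of Ingster (1993), with a prior that does not depend on the sample. The random design then contributes one additional term.

**Proposition 3.** *For each $n$, let $V\subset\mathcal H(K)$ be a nonrandom subspace of dimension $d=d_n$ on which $\|\beta\|_\Gamma^2\ge t_n\|\beta\|_K^2$, with $t_n>0$. Let $Z_i\in\mathbb R^d$ contain the inner products of $X_i$ with a $\Gamma$-orthonormal basis of $V$. If $\sum_{i\le n}|Z_i|^4=O_p(b_n^2)$, then $\rho_n$ is a lower bound, where*
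$$\rho_n^2=\min\{t_n,\ \sqrt d/n,\ d/b_n\}.$$

The first two terms give the Gaussian rate. The third measures what can be learned from unusually large curves. For $q>2$, define
$$\gamma_q=\max\Big\{\gamma_0,\ 1-\frac{q-2}{4\nu q-\min(q,4)}\Big\}.\tag{3}$$

**Theorem 1.** *Assume $E\|X\|^q<\infty$ for some $q>2$.*

*(a) Under (S), $n^{-\gamma_q/2}$ is a lower bound.*

*(b) If instead $s_k\asymp e^{-2rk}$ for some $r>0$, then $(\log n/n^2)^{1/4}$ is a lower bound.*

Part (b) confirms the lower bound that Qu and Wang state for exponential decay, as soon as one moment beyond the second is finite.

### 3.2 Sharpness of the bound

**Theorem 2.** *Fix $m\ge1$ and $r>m+1/2$. There is a continuous covariance $\Gamma_*$, which satisfies (S) and has simple positive eigenvalues, with the following property. For every $q>2$ and every $\gamma\in(\gamma_0,\gamma_q)$, some law with covariance $\Gamma_*$ satisfies (A$_q$) and has exponent $\gamma$.*

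Gaussian laws have exponent $\gamma_0$; see Theorem 4(a). Hence $\gamma_q$ is the exact supremum of the exponents under (S), whether one assumes (A$_q$) or only $E\|X\|^q<\infty$. Comparing the two terms in (3), we find that $n^{-\gamma_0/2}$ is a lower bound for all such laws if and only if
$$(4m+1)q+\min(q,4)\ge8r+2.$$

Under (A$_4$), the Gaussian lower bound therefore fails for some law exactly when $r>2m+3/4$. In that case $\gamma_4=1-1/(8\nu-2)$. For example, with $m=2$ and $r=6$, the limit is $29/30$ rather than $24/25$. No fixed $q$ suffices for all $r$, and $\gamma_q$ tends to the parametric exponent one as $q\downarrow2$.

The optimal test in Theorem 2 has two parts. One regresses the responses on a set of scores that is smaller than the Gaussian theory requires. The other sums the squared responses of the curves with the largest high-frequency amplitude.

The prediction rate cannot be improved in this way. The Kullback–Leibler divergence between two slopes is $n\|\beta-\beta'\|_\Gamma^2/(2\sigma^2)$ for every $P$. The prediction lower bound of Cai and Yuan (2012) therefore depends on $P$ only through $\Gamma$.

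### 3.3 Adaptive tests

One may hope for a test that learns from the observed curves whether a faster rate is available, and then attains it. The next theorem rules this out.

**Theorem 3.** *Let $q>2$ and $\gamma\in(\gamma_0,\gamma_q)$. There is a class $\mathcal P$ of laws, each of which has covariance $\Gamma_*$, satisfies (A$_q$), and has exponent $\gamma$, such that the following hold.*

*(a) Let $\phi_n$ be any sequence of tests, which may depend on $\Gamma_*$, $\sigma$ and $\mathcal P$. For any $\rho_n'=o(n^{-\gamma_0/2})$, there is a fixed $P\in\mathcal P$ with*
$$\limsup_{n\to\infty}\mathcal E_n(\phi_n,\rho_n';P)\ge1.$$

*(b) The spline test attains $n^{-\gamma_0/2}$ at every $P\in\mathcal P$.*

So the spline test is polynomially slower than the minimax test at every member of $\mathcal P$, and yet no test has a better rate throughout $\mathcal P$. The proof also gives a valid role to a prior that depends on the design. A fixed slope cannot be chosen to avoid the large curves in the sample, but an unknown law can make its large curves avoid the slope.

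## 4. Examples

### 4.1 Curves with a random amplitude

Condition (A$_q$) compares moments only along the eigenfunctions of $\Gamma$. The following condition, used with $p=4$ by Cai and Yuan (2012), does so in all directions.

**(B$_p$)** $\|\langle X,f\rangle\|_p\le C\|f\|_\Gamma$ for every $f\in\mathcal H(K)$.

**Theorem 4.** *Assume (S).*

*(a) If (B$_p$) holds for some $p\ge2+1/(2r)$, then $P$ has exponent $\gamma_0$, and the spline test attains it.*

*(b) Let $X=RG$, where $G$ is a centered Gaussian process and $R\ge0$ is independent of $G$. Suppose that $ER^2=1$ and $\mathbb P(R>x)\asymp x^{-a}$ as $x\to\infty$, with $2<a<4$. Then $P$ has exponent $\max(\gamma_0,2/a)$.*

The law in (b) satisfies (B$_p$) for every $p<a$. Thus the threshold $2+1/(2r)$ in (a) is sharp for every covariance satisfying (S).

The lower bound in (a) uses (B$_p$) only for $f=f_k$. When $K$ and $\Gamma$ share the eigenfunctions $\psi_k$, this much follows from (A$_4$). Misalignment is therefore necessary for any improvement under (A$_4$).

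### 4.2 Independent scores

Put $W_k=s_k^{-1/2}\langle X,f_k\rangle$. When $K$ and $\Gamma$ are aligned, these are the standardized principal component scores.

**Theorem 5.** *Assume (S). Suppose that the $W_k$ are independent, identically distributed and symmetric, and that $\mathbb P(|W_1|>x)\asymp x^{-a}$ as $x\to\infty$, with $2<a<4$. Then $P$ has exponent*
$$\max\Big\{\gamma_0,\ \frac{4r}{(2r+1)a-2}\Big\}.$$

In particular, independent Student scores with $a\in(2,4)$ degrees of freedom beat the Gaussian rate exactly when $a<2+1/(2r+1)$.

## 5. Discussion

The number $\gamma_q$ is a supremum over laws and over covariances with the given eigenvalue decay. When $\gamma_q>\gamma_0$, we do not claim that some law has exponent exactly $\gamma_q$. For a prescribed covariance other than $\Gamma_*$, the best exponent can be smaller, as the aligned case shows. A formula for it would be of interest.

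Theorem 3 concerns tests that see only the $n$ pairs. Curves without responses can reveal more of the predictor law, and we do not know how many are needed to recover the faster rate. All our results assume normal errors and fully observed curves.

## 6. Proofs of Theorems

To prove that $\rho_n$ is attained, we take an arbitrary sequence $\beta_n$ with $\|\beta_n\|_K\le1$ and $\varrho_n/\rho_n\to\infty$, where $\varrho_n=\|\beta_n\|_\Gamma$, and show that the power tends to one. We may pass to subsequences in doing so. Lemmas 1 and 2 are stated and proved in Section 7.

### 6.1 Proof of Theorem 1

For part (a), put
$$\kappa_q=\frac{2(q-2)}{4\nu q-\min(q,4)},\qquad d=\lceil n^{2(1-\gamma_q)}\rceil.$$
By (3), $d=O(n^{\kappa_q})$ and $d^{-2r}\gtrsim\sqrt d/n\asymp n^{-\gamma_q}$.

Let $\Pi_d$ be the $L_2$ projection onto piecewise polynomials of degree less than $m$ on $d$ equal intervals. Its rank is $md$. The span of $f_1,\dots,f_{(m+1)d}$ therefore contains a $d$-dimensional subspace $V$ on which $\Pi_d$ vanishes. For $\beta\in V$ we have $\|\beta\|_\Gamma^2\ge cd^{-2r}\|\beta\|_K^2$. Taylor's formula on each interval gives
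$$\|\beta\|=\|\beta-\Pi_d\beta\|\le d^{-m}\|\beta^{(m)}\|\le Cd^\nu\|\beta\|_\Gamma.$$
The vector $Z$ of Proposition 3 thus satisfies $E|Z|^2=d$ and
$$|Z|=\sup_{\beta\in V,\ \|\beta\|_\Gamma=1}\langle X,\beta\rangle\le Cd^\nu\|X-\Pi_dX\|\le Cd^\nu\|X\|.$$
This inequality holds for every $d$ and gives $d=o(d^{2\nu})$, which is why $\nu>1/2$ is automatic.

If $q\ge4$, Hölder's inequality yields
$$E|Z|^4\le(E|Z|^2)^{\frac{q-4}{q-2}}(E|Z|^q)^{\frac2{q-2}}\le Cd\cdot d^{\frac{2\nu q-2}{q-2}}\le Cdn.$$
If $q<4$, then $d^{4\nu-1}=O(n^{2-4/q})$, and
$$\sum_i|Z_i|^4\le\Big(\sum_i|Z_i|^q\Big)^{4/q}=O_p(n^{4/q}d^{4\nu})=O_p(n^2d).$$
In both cases Proposition 3 applies with $b_n=n\sqrt d$, which proves (a).

For part (b), we may assume $q\le4$. Take $d=\lceil(1-2/q)(\log n)/(2r)\rceil$ and $V=\operatorname{span}(f_1,\dots,f_d)$. Then $s_d\asymp n^{-(1-2/q)}\ge n^{-1/2}$ and $|Z|\le Cs_d^{-1/2}\|X\|$. As above, $\sum_i|Z_i|^4=O_p(s_d^{-2}n^{4/q})=O_p(n^2)$. Proposition 3, with $t_n=s_d$ and $b_n=n$, gives $\rho_n^2\asymp\sqrt{\log n}/n$. ∎

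### 6.2 Proof of Theorem 2

Lemma 2 provides functions $x_l$, indexed by the *main* indices $2,3,\dots$ and by a further set of *auxiliary* indices, with $\Gamma_*=\sum_lx_l\otimes x_l$. We take $X=\sum_lW_lx_l$ with centered orthonormal scores $W_l$. With $\theta_l=\langle x_l,\beta\rangle$, we have
$$\langle X,\beta\rangle=\sum_l\theta_lW_l,\qquad\|\beta\|_\Gamma=|\theta|.$$
The auxiliary scores are independent standard normal variables, independent of everything else. We construct a family of laws $P_v$, which will also serve for Theorem 3.

**Step 1: the amplitudes.** Put $\kappa=2(1-\gamma)$, so that $\kappa_q<\kappa<2/(4r+1)$. Choose $h\in[0,\kappa)$ such that $\zeta=\gamma-h/2$ satisfies
$$\zeta-2(1-h)/q<(2\nu-1)\kappa.\tag{4}$$
For $q\le4$, take $h=0$, in which case (4) is equivalent to $\kappa>\kappa_q$. For $q>4$, inequality (4) at $h=\kappa$ is equivalent to $\kappa>\kappa_q$, so any $h$ close enough to $\kappa$ works. Note that $0<\zeta<1-h$ and $2\zeta-(1-h)=2\gamma-1>0$.

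Let $\mathbb P(\Lambda>x)=x^{-(1-h)}$ for $x\ge1$. For $j\ge1$, define
$$N_j=2^{j/\kappa},\qquad R_j=\{c_j\min(\Lambda,N_j)^\zeta\}^{1/2},$$
where $c_j$ makes $ER_j^2=1$. Since $E\Lambda^\zeta<\infty$, we have $1\ge c_j\downarrow c_\infty>0$.

For $N\ge2$, the moment $E\min(\Lambda,N)^t$ is $O(N^{t-(1-h)})$ if $t>1-h$, and is $O(\log N)$ otherwise. Together with (4), this gives, for some $\varepsilon>0$,
$$ER_j^4\le CN_j^{2\gamma-1},\qquad\|R_j\|_q^2\le C2^{j(2\nu-1-\varepsilon)}.\tag{5}$$

**Step 2: the scores.** Define
$$n_j=\lceil2^{j(4r+1)/2}\rceil,\qquad A_j=\{\Lambda^{1-h}>4n_j/2^j\},\qquad\pi_j=1/(j2^j).$$
Then
$$\mathbb P(A_j)=2^j/(4n_j),\qquad R_j^2\le4n_j/2^j\ \text{ on }A_j^c.\tag{6}$$
Let $\xi_j\sim\text{Bernoulli}(\pi_j)$ and $G_j\sim N(0,I_{2^j})$ be mutually independent and independent of $\Lambda$. Put $U_j=1$ on $A_j^c$ and $U_j=\pi_j^{-1/2}\xi_j$ on $A_j$.

Let $v=(v_j)_{j\ge1}$, where each $v_j\in\mathbb R^{2^j}$ is zero or a unit vector. Under $P_v$, the $j$th block of main scores, $W^{(j)}=(W_k)_{2^j\le k<2^{j+1}}$, is
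$$W^{(j)}=R_j\{G_j+(U_j-1)(v_j^TG_j)v_j\}.$$
Given $\Lambda$ and the $\xi_j$, the blocks are independent centered normal vectors with covariance matrices
$$R_j^2\{I+(U_j^2-1)v_jv_j^T\}.\tag{7}$$
Since $E(U_j^2\mid\Lambda)=1$, the scores are orthonormal. Hence every $P_v$ has covariance $\Gamma_*$.

On the event $\{\Lambda^{1-h}\le4\}$, which has probability $3/4$, all $U_j$ equal one. On this event $\sum_l\theta_lW_l$ is conditionally normal with variance at least $c_\infty|\theta|^2$. Therefore, along any sequence of vectors $\theta\in\ell_2$,
$$\sum_{i=1}^n\Big(\sum_l\theta_lW_{il}\Big)^2\gtrsim_pn|\theta|^2.\tag{8}$$

For $v=0$, the scores are invariant in law under sign changes. By (5) and Lemma 2(c), the law $P_0$ satisfies (A$_q$). It remains to find its exponent. We show that every $P_v$ has exponent $\gamma$.

**Step 3: the lower bound.** Let $J$ be the least $j$ with $N_j\ge n$, so that $N_J\asymp n$ and $2^J\asymp n^\kappa$. Consider the vectors $\theta$ supported on block $J$ and orthogonal to $v_J$. Lemma 2(a) maps them to a space $V$ of dimension $d\asymp n^\kappa$, for which we may take $t_n\asymp d^{-2r}\gtrsim n^{-\gamma}$.

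The associated vector $Z$ is $R_J$ times an independent standard normal vector. By (5),
$$E|Z|^4\le Cd^2n^{2\gamma-1}\le Cdn.$$
Proposition 3, with $b_n=n\sqrt d$, shows that $n^{-\gamma/2}$ is a lower bound.

**Step 4: the test.** By Lemma 2(c), the scores are functions of $X$. So is $\Lambda$, because
$$2^{-j}|(I-v_jv_j^T)W^{(j)}|^2\to c_\infty\Lambda^\zeta\quad\text{almost surely}.$$
Let $B_1$ be the projection in $\mathbb R^n$ onto the span of the sample vectors of the following variables:

- the main scores $W_k$ with $k<2^J$;
- the auxiliary scores $W_l$ with $\tilde s_l\ge1/n$, where $\tilde s_l$ is as in Lemma 2;
- the variables $v_j^TW^{(j)}$ with $J\le j\le\log_2n$.

Its rank is $O(n^\kappa)$. Let $B_2$ be the coordinate projection onto the $L=\lceil n^h\rceil$ observations with the largest $\Lambda_i$. We reject when $\phi(B_1)$ or $\phi(B_2)$ rejects, each at level $\alpha/2$.

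Suppose that $n^\gamma\varrho_n^2\to\infty$, and write $\mu=\mu_{\beta_n}$. Decompose $\theta=\theta'+\theta''+\theta'''$ orthogonally. Here $\theta'$ is the component along the directions used in $B_1$, and $\theta''$ is the component in the blocks $j\ge J$ that is orthogonal to every $v_j$. By Lemma 2(a), the remainder satisfies
$$|\theta'''|^2\le\sum_{l:\ \tilde s_l<1/n}\theta_l^2\le C/n=o(\varrho_n^2).$$
After passing to a subsequence, one of two cases holds.

*Case 1: $|\theta''|=o(\varrho_n)$.* Let $\mu'$ be the part of $\mu$ generated by $\theta'$. It lies in the range of $B_1$, and $|\mu'|^2\gtrsim_pn\varrho_n^2$ by (8). Markov's inequality gives $|\mu-\mu'|^2=o_p(n\varrho_n^2)$. Since $|B_1\mu|\ge|\mu'|-|\mu-\mu'|$, Proposition 1 applies to $B_1$ with $d_n=n^\kappa$ and $g_n=n$.

*Case 2: $|\theta''|\ge c\varrho_n$.* Condition on all $\Lambda_i$ and $\xi_{ij}$. By (7), the $\mu_i$ are independent centered normal variables with variances at least $c\min(\Lambda_i,n)^\zeta\varrho_n^2$. For fixed $t>0$ and large $n$, the number of $\Lambda_i$ exceeding $tn$ is binomial with mean $t^{h-1}n^h$. By Chebyshev's inequality, the $L$th largest $\Lambda_i$ is therefore $\gtrsim_pn$. It follows that
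$$\mu^TB_2\mu\gtrsim_pLn^\zeta\varrho_n^2.$$
Proposition 1 applies to $B_2$ with $d_n=L$ and $g_n=Ln^\zeta$, because $\sqrt{d_n}/g_n\asymp n^{-h/2-\zeta}=n^{-\gamma}$.

In both cases the power tends to one. ∎

### 6.3 Proof of Theorem 3

Let $\mathcal P$ consist of the laws $P_v$ that satisfy (A$_q$) and have $|v_j|=1$ for all $j$. By Section 6.2, each has covariance $\Gamma_*$ and exponent $\gamma$. Part (b) follows from (8) and Proposition 2. For part (a), draw the $v_j$ independently and uniformly from their unit spheres.

**Step 1: $P_v\in\mathcal P$ almost surely.** We have $E(U_j^q\mid\Lambda)\le\pi_j^{1-q/2}$. For fixed $v$ and $k$ in block $j$, this gives
$$\|W_k\|_q\le C\|R_j\|_q\{1+(j2^j)^{1/2-1/q}|v_{j,k}|\}.\tag{9}$$
Inequality (12) below implies $\mathbb P(|v_{j,k}|>x)\le2\exp(-2^jx^2/2)$. By the Borel–Cantelli lemma, $\max_kv_{j,k}^2=O(j2^{-j})$ almost surely. The factor in braces in (9) is then bounded. By (5) and Lemma 2(c), the score condition in (A$_q$) holds.

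After averaging over $v$, the scores are invariant in law under sign changes. They also satisfy $\|W_k\|_q\le C\|R_j\|_q$, because $\|v_{j,k}\|_q\le C2^{-j/2}$. Lemma 2(c) and Fubini's theorem now give $\int E|X(t)|^qdt<\infty$ under $P_v$ for almost every $v$.

**Step 2: reduction to one block.** Fix $j$, and put $n=n_j$ and $d=2^j\asymp n^{2/(4r+1)}$. Let $\beta_v$ be the slope supplied by Lemma 2(a) for the vector $\theta$ that equals $\rho_n'v_j$ on block $j$ and zero elsewhere. Since $\|\beta_v\|_K^2\le C(\rho_n')^2d^{2r}\to0$, this slope belongs to $\mathcal F(\rho_n')$ for large $j$.

Let $e_j(v)$ be the sum of the errors of $\phi_n$ at $0$ and at $\beta_v$ when the predictor has law $P_v$. We shall prove that
$$\liminf_{j\to\infty}Ee_j(v)\ge1.\tag{10}$$
Since $e_j\le2$, the reverse Fatou lemma then gives $E\limsup_je_j(v)\ge1$. Hence $\limsup_je_j(v)\ge1$ on a set of positive probability. Together with Step 1, this proves (a).

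For this $j$, set every $\xi_{ij}$ equal to zero. By (6), the change affects the data with probability at most $n\mathbb P(A_j)\pi_j=1/(4j)$ under either hypothesis. It suffices to prove (10) in the modified experiment.

**Step 3: the conditional law of $v_j$.** Let $\mathcal L$ be the set of observations for which $A_j$ occurs. Its size is binomial with mean $d/4$, and so is at most $d/2$ with probability tending to one. In the modified experiment,
$$W_i^{(j)}=R_{ij}G_{ij}\quad(i\notin\mathcal L),\qquad W_i^{(j)}=R_{ij}(I-v_jv_j^T)G_{ij}\quad(i\in\mathcal L).$$
Let $F\subset\mathbb R^d$ be the orthogonal complement of $\{W_i^{(j)}:i\in\mathcal L\}$. We claim that, given all $\Lambda_i$ and all scores, $v_j$ is uniform on the unit sphere of $F$.

Condition first on the $\Lambda_i$. The tuple $(v_j,(W_i^{(j)})_{i\in\mathcal L})$ is independent of the other scores, and its law is invariant under a common orthogonal transformation. Replace $v_j$ by a fresh uniform unit vector in $F$. This preserves the invariance and leaves the Gram matrix of the tuple unchanged. Two tuples with the same Gram matrix differ by an orthogonal transformation, so an invariant law is determined by the law of its Gram matrix. The claim follows.

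**Step 4: the distance between the hypotheses.** The $\Lambda_i$ and the scores have the same law under both hypotheses. Conditionally on them, apply Lemma 1 in $F$, with the rows of $\mathbf Z$ equal to the projections of the $W_i^{(j)}$ on $F$. The rows in $\mathcal L$ vanish, and projection does not increase the Frobenius norm. By (6) and $ER_j^2=1$,
$$E\|\mathbf Z^T\mathbf Z\|_F^2\le E\Big\|\sum_{i\notin\mathcal L}W_i^{(j)}W_i^{(j)T}\Big\|_F^2\le n^2d+nd(d+2)E(R_j^4\mathbf 1_{A_j^c})\le9n^2d.$$
Moreover, $\dim F\ge d/2$ with probability tending to one. The conditional total variation distance is therefore $O_p\{(\rho_n')^2n/\sqrt d\}=o_p(1)$. It is bounded by one, so its expectation tends to zero. This proves (10). ∎

### 6.4 Proof of Theorem 4

Under (B$_p$) with any $p>2$, the Paley–Zygmund inequality gives $\mathbb P(\langle X,\beta\rangle^2\ge\|\beta\|_\Gamma^2/2)\ge c$. This implies (2). In both parts, the spline test therefore attains $n^{-\gamma_0/2}$. For the lower bounds, take $d=\lceil n^{2/(4r+1)}\rceil$ and $V=\operatorname{span}(f_1,\dots,f_d)$.

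In part (a), we may assume $p=2+1/(2r)$, which is less than four. Minkowski's inequality gives $E|Z|^p\le Cd^{p/2}$. Hence
$$\sum_i|Z_i|^4\le\Big(\sum_i|Z_i|^p\Big)^{4/p}=O_p(n^{4/p}d^2).$$
Proposition 3 applies with $d/b_n=n^{-2/p}=n^{-\gamma_0}$.

For part (b), we use the following fact. If $\xi_1,\dots,\xi_N$ are copies of a variable with $\mathbb P(|\xi|>x)=O(x^{-a})$ and $a<4$, then
$$\sum_{i\le N}\xi_i^4=O_p(N^{4/a}).\tag{11}$$
Indeed, the maximum exceeds $tN^{1/a}$ with probability $O(t^{-a})$, and the sum truncated at that level has mean $O(t^{4-a}N^{4/a})$.

Conditioning on the amplitudes and using (11), we obtain $\sum_i|Z_i|^4=O_p(d^2n^{4/a})$. Proposition 3 gives the required lower bound.

The amplitude is observable, since $k^{-1}\sum_{l\le k}\langle X,f_l\rangle^2/s_l\to R^2$ almost surely. Let $B$ be the coordinate projection onto an observation with the largest amplitude. Then $\mu_{\beta_n}^TB\mu_{\beta_n}$ is distributed as $(\max_iR_i^2)\varrho_n^2$ times an independent $\chi_1^2$ variable. It is therefore $\gtrsim_pn^{2/a}\varrho_n^2$. Proposition 1, with $d_n=1$ and $g_n=n^{2/a}$, shows that $n^{-1/a}$ is attained. This last argument does not use the bound on $\|\beta_n\|_K$. ∎

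### 6.5 Proof of Theorem 5

Let $\gamma$ be the stated exponent, and put $d=\lceil n^{\gamma/(2r)}\rceil$. With $\theta_k=s_k^{1/2}\langle\beta,f_k\rangle_K$, we have $\langle X,\beta\rangle=\sum_k\theta_kW_k$.

For the lower bound, take $V=\operatorname{span}(f_1,\dots,f_d)$. By independence and (11),
$$\sum_i|Z_i|^4=\sum_i\sum_{k\ne l}W_{ik}^2W_{il}^2+\sum_{i,k}W_{ik}^4=O_p\{nd^2+(nd)^{4/a}\},$$
where $k,l\le d$. Proposition 3 gives
$$\rho_n^2\asymp\min\{d^{-2r},\ \sqrt d/n,\ n^{-1/2},\ d^{1-2/a}n^{-2/a}\}\asymp n^{-\gamma}.$$

The Khintchine and Minkowski inequalities give (B$_p$) for $2<p<a$. As in Section 6.4, the spline test attains $n^{-\gamma_0/2}$. It remains to treat the case $\gamma>\gamma_0$.

Put $T=(nd)^{1/a}$, so that $d/T^2\asymp n^{-\gamma}$. Choose $\delta>0$ such that $t=2(1+\delta)/a<1$, and define
$$S_n=\hat\sigma^{-1}\max_{i\le n,\ k\le d}|Y_i|\min(1,|W_{ik}|/T)^\delta.$$
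Under the null, the law of $S_n$ does not depend on $\sigma$, and
$$E(\hat\sigma S_n)^{4/\delta}\le Cnd\,E\min(1,|W_1|/T)^4\le CndT^{-a}=C.$$
Thus the upper $\alpha$ quantile of $S_n$ under the null is bounded in $n$. We reject when $S_n$ exceeds it.

Suppose that $n^\gamma\varrho_n^2\to\infty$. Since $\sum_{k>d}\theta_k^2\le s_d$, we eventually have $\sum_{k\le d}\theta_k^2\ge\varrho_n^2/2$. Order these $d$ coefficients by magnitude and use $\sum_{l\le d}(d/l)^t\le d/(1-t)$. This shows that, for some $l\le d$, there is a set $\mathcal K\subset\{1,\dots,d\}$ of size $l$ with
$$\theta_k^2\ge\frac{1-t}2\,\frac{\varrho_n^2}d\Big(\frac dl\Big)^t,\qquad k\in\mathcal K.$$

Fix $\varepsilon\in(0,1)$. For large $n$, observation $i$ has probability at least $c\varepsilon^{-a}/n$ of containing some $k\in\mathcal K$ with $|W_{ik}|\ge\varepsilon(nl)^{1/a}$. Here $c$ does not depend on $\varepsilon$. Condition on the absolute values of the scores, and take the first such $k$. By symmetry, $|Y_i|\ge|\theta_kW_{ik}|$ with conditional probability at least $1/2$.

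With probability at least $1-\exp(-c\varepsilon^{-a}/2)$, both events occur for some observation. Since $(nl)^{1/a}=T(l/d)^{1/a}$, we then have
$$\hat\sigma S_n\ge c\,\frac{\varrho_n}{\sqrt d}\Big(\frac dl\Big)^{t/2}\varepsilon^{1+\delta}T\Big(\frac ld\Big)^{(1+\delta)/a}=c\,\varepsilon^{1+\delta}\frac{\varrho_nT}{\sqrt d}\longrightarrow\infty.$$
Also $\hat\sigma=O_p(1)$, because $\varrho_n^2\le s_1$. Letting $\varepsilon\downarrow0$ shows that the power tends to one. ∎

## 7. Proofs of Propositions and Lemmas

*Proof of Proposition 1.* Under the null, $u=\mathbf Y/|\mathbf Y|$ is uniform on the unit sphere and independent of $B$. Given $B$, the variable $nu^TBu$ has mean $\operatorname{tr}B$ and second moment
$$\frac n{n+2}\{(\operatorname{tr}B)^2+2\operatorname{tr}B^2\}.$$
Its variance is thus at most $2\operatorname{tr}B$, and Chebyshev's inequality gives (a).

For (b), write $\mu=\mu_{\beta_n}$ and $S=\mu^TB\mu$. Given the curves, $\mu^TB\epsilon$ is centered with variance at most $\sigma^2S$. Likewise, $\epsilon^TB\epsilon$ has mean $\sigma^2\operatorname{tr}B$ and variance at most $2\sigma^4\operatorname{tr}B$. Hence
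$$\mathbf Y^TB\mathbf Y=\sigma^2\operatorname{tr}B+S+O_p(\sqrt S+\sqrt{d_n}).$$
We have $\hat\sigma^2=\sigma^2+O_p(n^{-1/2}+\varrho_n^2)$ and $d_n\le n$. The critical value is therefore $\sigma^2\operatorname{tr}B+O_p(\sqrt{d_n}+d_n\varrho_n^2)$. The assumptions give $S/(\sqrt{d_n}+d_n\varrho_n^2)\to\infty$ in probability, which proves (b). ∎

*Proof of Proposition 2.* The hat matrix is symmetric and satisfies $0\preceq H\preceq I_n$. The normal equations give
$$y^T(I_n-H)y=\min_f\{|y-\mu_f|^2+n\lambda\|f^{(m)}\|^2\}.$$
Put $B=2H-H^2$, so that $H\preceq B\preceq I_n$ and $\operatorname{tr}B\le2\operatorname{tr}H$. Let $\|\beta_n\|_K\le1$ and $\lambda=o(\varrho_n^2)$. Taking $y=\mu_{\beta_n}$ and $f=\beta_n$, and using (2), we get
$$\mu_{\beta_n}^TB\mu_{\beta_n}\ge|\mu_{\beta_n}|^2-n\lambda\gtrsim_pn\varrho_n^2.$$

Let $d=\lceil n^{2/(4r+1)}\rceil$. Suppose that $y$ is orthogonal to $\mu_{f_1},\dots,\mu_{f_d}$, and to $\mu_f$ for every polynomial $f$ of degree less than $m$. Subtracting from any $f$ its Taylor polynomial of degree $m-1$ at zero leaves $y^T\mu_f$ unchanged and makes $\|f\|_K=\|f^{(m)}\|$. Therefore, almost surely,
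$$y^THy\le\sup_f\{2y^T\mu_f-n\lambda\|f\|_K^2\}=\frac1{n\lambda}\sum_{k>d}(y^T\mu_{f_k})^2.$$
Such vectors $y$ form a subspace of codimension at most $m+d$. Summing over an orthonormal basis of it gives
$$E\operatorname{tr}H\le m+d+\lambda^{-1}\sum_{k>d}s_k=O(d).$$
Proposition 1 applies with $d_n=d$ and $g_n=n$. ∎

*Proof of Proposition 3.* Let $\rho_n'=o(\rho_n)$, and let $u$ be uniform on the unit sphere of $\mathbb R^d$. Take the slope whose coordinates in the chosen basis are $\rho_n'u$. It lies in $\mathcal F(\rho_n')$ for large $n$.

Let $\mathbf Z$ have rows $Z_i^T$. Since $EZ_iZ_i^T=I_d$, we have $E(Z_i^TZ_{i'})^2=d$ for $i\ne i'$. Hence
$$\|\mathbf Z^T\mathbf Z\|_F^2=\sum_{i,i'}(Z_i^TZ_{i'})^2=O_p(n^2d+b_n^2).$$
By Lemma 1, the total variation distance between the null and the mixture, given the curves, is
$$O_p\{(\rho_n')^2(n\sqrt d+b_n)/d\}=o_p(1).$$
Its expectation tends to zero, and the total error of any test is at least one minus this expectation. ∎

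The next lemma is the standard second moment calculation for a spherical prior.

**Lemma 1.** *Let $\mathbf Z$ be a fixed $n\times d$ matrix, and let $u$ be uniform on the unit sphere of $\mathbb R^d$, independent of $\epsilon\sim N(0,\sigma^2I_n)$. The total variation distance between the laws of $\epsilon$ and $\rho\mathbf Zu+\epsilon$ is at most $2\delta$, where $\delta=\rho^2\|\mathbf Z^T\mathbf Z\|_F/(d\sigma^2)$.*

*Proof.* The even moments of a coordinate of $u$ are at most those of $N(0,1/d)$. Therefore
$$Ee^{z^Tu}\le e^{|z|^2/(2d)}\qquad\text{for all }z\in\mathbb R^d.\tag{12}$$
Put $A=\rho^2\mathbf Z^T\mathbf Z/\sigma^2$. Let $u'$ be an independent copy of $u$, and let $G,G'$ be independent standard normal vectors. For $\delta\le1/2$, two applications of (12) bound the chi-square divergence as follows:
$$1+\chi^2=Ee^{u^TAu'}\le Ee^{G^TAG'/d}=\det(I-A^2/d^2)^{-1/2}\le(1-\delta^2)^{-1/2}\le1+\delta^2.$$
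The total variation distance is then at most $\delta/2$. For $\delta>1/2$, the claim is trivial. ∎

The last lemma constructs $\Gamma_*$. Each main direction is spread over many eigenfunctions of the covariance, so its heavy tail is diluted in the principal component scores. The directions added for this purpose oscillate so fast that they do not change the order of $s_k$.

**Lemma 2.** *Let $\nu=r-m>1/2$. There are continuous functions $x_l$ with $\sum_l\|x_l\|_\infty^2<\infty$, and numbers $\tilde s_l>0$, indexed by the main indices $k=2,3,\dots$ and by countably many auxiliary indices, with the following properties.*

*(a) We have $\tilde s_k=k^{-2r}$ for main $k$, and only $O(\log n)$ auxiliary indices have $\tilde s_l\ge1/n$. The coefficients $\theta_l=\langle x_l,\beta\rangle$ satisfy $\sum_l\theta_l^2/\tilde s_l\le C\|\beta\|_K^2$. Conversely, every finitely supported $\theta$ arises from a slope $\beta$, depending linearly on $\theta$, with $\|\beta\|_K^2\le C\sum_l\theta_l^2/\tilde s_l$.*

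*(b) The covariance $\Gamma_*=\sum_lx_l\otimes x_l$ is continuous, satisfies (S), and has simple positive eigenvalues.*

*(c) Let $X=\sum_lW_lx_l$ with centered orthonormal scores. Each $W_l$ is a linear functional of $X$. Suppose that the auxiliary scores are independent standard normal variables, independent of the main scores, and that for some $q>2$,*
$$\|W_k\|_q^2\le Ck^{2\nu-1}/\log^2k\qquad\text{for all main }k.$$
*Then the score condition in (A$_q$) holds. If the joint law of the scores is also invariant under sign changes, then $\sup_tE|X(t)|^q<\infty$.*

*Proof.* Let $w_0$ be a smooth function on $\mathbb R$ that is positive on $(0,1)$ and zero elsewhere. Put
$$w(t)=w_0(t)\Big\{\sum_{i\in\mathbb Z}w_0(t+i/2)^2\Big\}^{-1/2}.$$
Then $w(t)^2+w(t+1/2)^2=1$ on $[0,1/2]$.

Give the main index $k$ the frequency $\omega_k=2k$, and give the auxiliary indices the distinct frequencies $2^i+1$, $i\ge1$. The functions
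$$e_l(t)=2w(t)\cos(4\pi\omega_lt)$$
are orthonormal in $L_2[0,1]$ and bounded by two. They satisfy
$$\sum_l\omega_l^{2m}\langle\beta,e_l\rangle^2\le C\|\beta\|_K^2,\qquad\Big\|\sum_lb_le_l\Big\|_K^2\le C\sum_l\omega_l^{2m}b_l^2.\tag{13}$$
For the first inequality, integrate by parts $m$ times and apply Bessel's inequality to $(w\beta)^{(m)}$. The second follows from Leibniz's rule.

Let $D_k=\lceil k^{2\nu-1}/\log^2k\rceil$. Partition the indices into groups $I_k$, each consisting of the main index $k$ and $D_k-1$ auxiliary indices. In $E_k=\operatorname{span}\{e_l:l\in I_k\}$, choose an orthonormal basis $\psi_{k,1},\dots,\psi_{k,D_k}$ with
$$\langle\psi_{k,i},e_k\rangle=D_k^{-1/2}\quad\text{for all }i.$$

Define a symmetric operator $M_k$ on $E_k$ by $M_k\psi_{k,i}=(1+\delta_{k,i})\psi_{k,i}$. Choose the $\delta_{k,i}$ inductively so that the numbers $k^{-2\nu}(1+\delta_{k,i})^2$ are all distinct. Since $E_k$ has finite dimension, we can also take them so small that $M_k-I$ has operator norm at most $1/2$ for two norms on $E_k$: the supremum norm, and the weighted coefficient norm $(\sum_l\omega_l^{2m}b_l^2)^{1/2}$.

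For $l\in I_k$, set
$$x_l=k^{-\nu}M_ke_l,\qquad\tilde s_l=k^{-2\nu}(\omega_l/2)^{-2m}.$$
Then $\|x_l\|_\infty\le3k^{-\nu}$. Since $\sum_kD_kk^{-2\nu}<\infty$, we obtain $\sum_l\|x_l\|_\infty^2<\infty$.

For (a), the claims about $\tilde s_l$ follow from the choice of frequencies. The bound on $M_k-I$ gives, uniformly in $k$,
$$\sum_{l\in I_k}\theta_l^2/\tilde s_l\asymp\sum_{l\in I_k}\omega_l^{2m}\langle\beta,e_l\rangle^2.$$
Both inequalities in (a) now follow from (13). For the converse, take
$$\beta=\sum_kk^\nu M_k^{-1}\sum_{l\in I_k}\theta_le_l.$$

For (b), the series defining $\Gamma_*(s,t)$ converges uniformly. As an operator, $\Gamma_*$ equals $k^{-2\nu}M_k^2$ on $E_k$ and vanishes on the orthogonal complement of these spaces. Its positive eigenvalues are therefore simple, with eigenfunctions $\psi_{k,i}$. By (a) and the min–max principle, $s_k$ has the order of the $k$th largest $\tilde s_l$. The number of indices with $\tilde s_l\ge x$ has order $x^{-1/(2r)}$ as $x\downarrow0$, which gives (S).

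For (c), we have $W_l=k^\nu\langle X,M_k^{-1}e_l\rangle$ for $l\in I_k$. The standardized score of $X$ along $\psi_{k,i}$ is $D_k^{-1/2}W_k$ plus a centered normal variable with variance $1-D_k^{-1}$. Its $L_q$ norm is bounded because $\|W_k\|_q^2\le CD_k$. Scores along the null space of $\Gamma_*$ vanish almost surely.

Finally, under sign invariance, the Khintchine and Minkowski inequalities give
$$\|X(t)\|_q^2\le C\sum_l\|W_l\|_q^2\,x_l(t)^2\le C\sum_kD_kk^{-2\nu}<\infty,$$
uniformly in $t$. ∎
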